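\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Limit Cycles of Whittle's Index Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A standard example of a restless bandit has arms that are two-state Markov chains, each observed only when it is played. Whittle's index policy is optimal when these arms are identical and positively correlated. For non-identical arms, its asymptotic optimality has been established only locally or under an unproved recurrence assumption. We show that it is false in general. We construct finitely many classes of positively correlated arms, all with the same reward, on which the long-run average loss of the policy grows linearly with the number of arms. The failure occurs from every initial state, under every tie-breaking rule, and on an open set of transition probabilities. Its cause is a limit cycle in which the policy synchronizes the arms, and which is exponentially harder to leave than to enter from the optimal steady state.
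\end{abstract}

\section{Introduction}

In a restless bandit problem a learner plays a fixed number of arms in each round, while all of the arms keep changing state. Whittle \cite{whittle} proposed to assign an index to each state and to play the arms of largest index. He conjectured that the loss per arm vanishes when the number of arms and the number of plays grow in proportion. Weber and Weiss \cite{ww} proved this when the mean-field dynamics of the policy have a globally attracting fixed point. They also gave a counterexample with a four-state arm whose mean-field dynamics cycle. Later positive results for the policy retain the attractor assumption \cite{verloop,ggy}, and further examples with specially designed transition kernels appear in \cite{ghosh,hong}.

These examples leave the conjecture open for the particular models on which the policy is used. One of the most studied is the \emph{Gilbert--Elliott} or \emph{feedback} bandit \cite{lz,gms}. Each arm, called a channel, alternates between a good and a bad state independently of the learner's actions. Playing it reveals the state and pays $1$ if the state is good. This is a basic model of exploration in a changing environment, and the collapsing bandits of \cite{mate} extend it. Liu and Zhao \cite{lz} proved that its index exists and computed it. For identical positively correlated channels the index policy is the myopic policy, which is exactly optimal \cite{ahmad,ahmadliu}.

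Less is known for non-identical channels. Guha, Munagala, and Shi \cite{gms} obtained a factor-$2$ approximation with a modified index policy. The work closest to ours is that of Ouyang, Eryilmaz, and Shroff \cite{oes}. For two classes of positively correlated channels they proved asymptotic optimality from initial states near the optimal steady state. They extended it to all initial states under a recurrence assumption, which they checked numerically. Similar local and conditional results for channels with more states are given in \cite{larranaga}. Recently Ni\~no-Mora \cite{nino} reported that two-class experiments in a noisy version of the model gave no evidence of asymptotic optimality. We know of neither a proof nor a counterexample for non-identical channels.

We show that Whittle's conjecture fails for positively correlated Gilbert--Elliott channels. The failure is in the original sense, with the time average taken before the number of arms tends to infinity. It is therefore not enough to find a bad limit cycle. In our example the optimal steady state is itself stable for an exponentially long time, so we must compare the rare transitions into and out of the cycle. Comparing such transitions is a familiar method for randomly perturbed systems \cite{fw,ellison}. The work here lies in building an instance for which the comparison can be made and favors the cycle.

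We begin by observing that a channel which is good with small probability, of order $\eta$, behaves like a clock. We then arrange clocks of six different periods so that their demand for plays makes the policy hold each of them at a prescribed phase. In a system of size proportional to $N$, Theorem~\ref{thm:hold} bounds the chance per round of leaving this cycle by $(O(\eta))^N$. Theorem~\ref{thm:enter} shows that the chance of entering it from the steady state is at least $c^N$, where $c$ does not depend on $\eta$. Taking $\eta$ small gives our main result, Theorem~\ref{thm:main}.

\section{Preliminaries}

A \textbf{channel} is a Markov chain $S_t\in\{0,1\}$, where $1$ is good and $0$ is bad, with parameters
\[
p=\Pr(S_{t+1}=1\mid S_t=0),\qquad q=\Pr(S_{t+1}=1\mid S_t=1).
\]
We always assume $0<p\le q<1$, and we call the channel \textbf{positively correlated} if $p<q$. Different channels are independent. A channel played in round $t$ reveals and pays $S_t$. A channel that is rested reveals and pays nothing.

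The \textbf{belief} of a channel is the conditional probability $\omega$ that it is currently good. After a play the next belief is $q$ or $p$, according to the state seen. After a rest it is $\Gamma(\omega)=p+(q-p)\omega$. We write
\[
\omega_k=\Gamma^k(0),\qquad u_k=\frac{\omega_k}{1-q},
\]
so that $\omega_k$ is the belief of a channel last seen $k$ rounds ago in the bad state.

\begin{definition}[Whittle index]
Consider one channel, charge $\lambda$ for each play, and maximize the long-run average of rewards minus charges. The \textbf{index} $W(\omega)$ is the least charge at which resting is optimal at belief $\omega$.
\end{definition}

\begin{algorithm}
\caption{Whittle's index policy}
\KwData{channel parameters, initial beliefs, number $M$ of plays per round}
\For{$t=0,1,2,\dots$}{
compute the index of each channel at its current belief\;
play $M$ channels of largest index, breaking ties by any non-anticipating rule\;
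update all beliefs\;
}
\end{algorithm}

The following is the only result on restless bandits that we use without proof.

\begin{proposition}[Liu and Zhao \cite{lz}]\label{prop:lz}
Under the average reward criterion the index exists and is nondecreasing on $[p,q]$, with $W(p)=p$ and $W(q)=q$. If $p<q$, then for $k\ge1$
\begin{equation}\label{eq:index}
W_k:=W(\omega_k)=\frac{(k+1)u_k-ku_{k+1}}{1+ku_k-(k-1)u_{k+1}}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:strict}
For $p<q$, the value $W_k$ is continuous in $(p,q)$ and strictly increasing in $k$.
\end{proposition}
\begin{proof}
The sequence $u_k$ is a positive multiple of $1-(q-p)^k$. Hence $d_k=u_{k+1}-u_k$ is positive and strictly decreasing. The numbers $b_k=u_k-kd_k$ satisfy $b_0=0$ and $b_{k+1}-b_k=(k+1)(d_k-d_{k+1})>0$. Eqn.~\ref{eq:index} reads $W_k=b_k/(1+b_k+d_k)$, which gives both claims.
\end{proof}

\begin{definition}[asymptotic optimality]
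An \textbf{instance} consists of finitely many classes of channels, each with its parameters and a positive integer \textbf{mass}, together with an integer $m$. At scale $N$, a class of mass $z$ contains $zN$ channels, and exactly $M=mN$ channels are played in each round. For a policy $\pi$, let $\overline J_N(\pi)$ and $\underline J_N(\pi)$ be the upper and lower limits, as $T\to\infty$, of
\[
\frac1T\,\E[\text{total reward of $\pi$ in the first $T$ rounds}].
\]
We call $\pi$ \textbf{asymptotically optimal} if $\sup_{\pi'}\underline J_N(\pi')-\underline J_N(\pi)=o(N)$.
\end{definition}

\begin{remark}\label{rem:solo}
Given the history before a round, the channels are independent and their laws are determined by their beliefs. Suppose that from this round on we apply to each channel a rule that depends only on the round number and on that channel's own belief. We call the resulting processes \textbf{solo runs}. They are conditionally independent. Since actions do not affect channel states, we can drive the solo runs and the index policy by the same states. A channel then has the same belief in both for as long as it receives the same actions in both.
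\end{remark}

Throughout the paper $P=930=2\cdot3\cdot5\cdot31$. We identify $\Z_P$ with $\{0,\dots,P-1\}$ and extend functions on it periodically to $\Z$. After $P$ rounds, under any policy and from any initial belief, every belief lies in
\[
\mathcal S=\{\omega_1,\dots,\omega_{P-1}\}\cup[\omega_P,q].
\]
Discarding these rounds does not change a long-run average, so we consider only beliefs in $\mathcal S$.

\section{A first look at channels as clocks}

At a fixed charge in the appropriate range, it is optimal to wait a fixed time after seeing a bad state and then to play until the next bad state. If the channel is rarely good, its plays are nearly periodic.

\begin{definition}[clock]
A \textbf{clock} is a positively correlated channel together with a \textbf{period} $\tau\ge2$ that divides $P$. The \textbf{punctual} action is to play if $\omega\ge\omega_\tau$ and to rest otherwise. The \textbf{countdown} of the clock is $\tau-k$ if $\omega=\omega_k$ with $k<\tau$, and is $0$ if $\omega\ge\omega_\tau$. Its \textbf{phase} in round $t$ is $t$ plus its countdown, modulo $\tau$.
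\end{definition}

Thus a punctual clock is played exactly when $t$ is congruent to its phase. The next proposition is the usual optimality equation for this model (compare \cite{lz,gms}), in the strict form that we need.

\begin{proposition}[\hyperlink{pf:loss}{Proof}]\label{prop:loss}
Suppose that a clock satisfies $W_{\tau-1}<\lambda<W_\tau$. There are a number $g$, a bounded function $h$ on $\mathcal S$, and a number $\gamma>0$ depending continuously on $(p,q,\lambda)$ with the following property. Let $A\in\{0,1\}$ indicate a play at belief $\omega$, and let $\omega'$ be the next belief. Then
\[
A(\omega-\lambda)+\E[h(\omega')\mid\omega,A]-h(\omega)
\]
equals $g$ if $A$ is punctual, and is at most $g-\gamma$ otherwise.
\end{proposition}

We use two kinds of clocks. A \textbf{late} clock has \textbf{critical age} $\sigma=\tau$, and an \textbf{early} clock has critical age $\sigma=\tau-1$. A clock is \textbf{critical} when its belief is $\omega_\sigma$. Resting a critical late clock or playing a critical early clock is called a \textbf{correction}. In our instance, corrections will be the only unpunctual actions of the index policy.

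\begin{proposition}\label{prop:phase}
A punctual action increases the phase by one if a good state is seen, and otherwise leaves it unchanged. A correction of a late clock increases its phase by one. A correction of an early clock decreases its phase by one if a bad state is seen, and otherwise leaves it unchanged.
\end{proposition}
\begin{proof}
After a play in round $t$, the new countdown is $0$ if the state was good and $\tau-1$ if it was bad. The new phase is $t+1$ or $t$, respectively. The old phase was $t$ for a punctual play and $t+1$ for a correction. A punctual rest lowers the countdown by one, while a correction of a late clock leaves it at $0$.
\end{proof}

\begin{example}
Take a late clock of period $30$, correct it whenever it is critical in a round $t\equiv1,\dots,29\pmod P$, and otherwise act punctually. While no good state is seen, its phase moves forward to $0$ and stays there. It is then played at every multiple of $30$. Corrections in one part of the period can therefore create demand in other parts.
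\end{example}

\section{How the index policy sustains a cycle}

We want clocks whose combined demand causes exactly the corrections that keep them in place. We use the following $991$ classes of clocks. Class $i$ has a period $\tau_i$ and a \textbf{home} phase $a_i$.
\begin{center}
\begin{tabular}{||c c c c||}
\hline
Kind & Period $\tau_i$ & Home $a_i$ & Number of classes\\
\hline\hline
late & $30,\ 31$ & $0$ & $2$\\
\hline
early & $P/2,\ P/3,\ P/5$ & $1,\dots,30$ & $90$\\
\hline
early & $P$ & $31,\dots,P-1$ & $899$\\
\hline
\end{tabular}
\end{center}
Let $e_i(t)=1$ if $t\equiv a_i\pmod{\tau_i}$, and let $e_i(t)=0$ otherwise. This is the demand of a punctual clock at home. The periods were chosen so that these demands can produce any nearly constant function.

\begin{proposition}\label{prop:span}
Call $\Phi:\Z_P\to6\Z$ \emph{regular} if $\Phi\ge0$ and $\Phi(t)\ge\frac56\max\Phi$ for $30\le t\le P-1$. A regular function can be written as $\sum_i x_ie_i$ with nonnegative integers $x_i\ge\min\Phi-\frac56\max\Phi$. For $a\in\{0,1\}$, if $\Phi(a)=0$, then $x_i=0$ for the classes with home $a$.
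\end{proposition}
\begin{proof}
Give each late class the coefficient $\Phi(0)/2$. Give each of the three classes with home $a$ the coefficient $\Phi(a)/3$ if $1\le a\le29$, and $(\Phi(30)-\Phi(0)/2)/3$ if $a=30$. These are nonnegative integers.

The supports of the two late classes meet only at $0$. The supports of the three classes with home $a$ lie in the residue class of $a$ modulo $31$, and any two of them meet only at $a$. So the sum so far equals $\Phi$ on $\{0,\dots,30\}$ and is at most $(\frac12+\frac13)\max\Phi$ elsewhere. The classes of period $P$ supply the remainder. The other claims follow from these formulas.
\end{proof}

We now specify the demand along the cycle. Let $\xi(0)=0$, let $\xi(t)=6(31-t)$ for $1\le t\le30$, and let $\xi(t)=6(30-t)$ for $31\le t\le P-1$. For a large multiple $X$ of $6$, put $w=29X+78210$ and
\begin{equation}\label{eq:v}
v(t)=\begin{cases}
w+\xi(t)&\text{if }0\le t\le30,\\
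-X+\xi(t)&\text{if }31\le t\le P-1.
\end{cases}
\end{equation}
Since $\sum_t\xi(t)=-31\cdot78210$ and $899=29\cdot31$, we have $\sum_tv(t)=0$. The values of $v$ are multiples of $6$ and form a sawtooth,
\[
v(1)>\dots>v(30)>v(0)>v(31)>\dots>v(P-1).
\]

We also prepare a route from constant demand to this sawtooth. Write $\partial\Phi(t)=\Phi(t)-\Phi(t+1)$. If $\Phi=\sum_ix_ie_i$, then advancing $x_i$ clocks of each class $i$ from phase $a_i-1$ to phase $a_i$ changes the punctual demand by $\partial\Phi$. Define $\Phi_2$ and $\Phi_3$ by
\[
\begin{array}{c|ccc}
 & t=0 & t=1 & 2\le t\le P-1\\ \hline
\Phi_2(t) & 6X & 0 & 5X\\
\Phi_3(t) & 0 & 0 & X+\sum_{r=t}^{P-1}\xi(r)
\end{array}
\]
The function $\Phi_2$ is regular, and we fix $X$ so large that $\Phi_3$ is regular. Put
\[
v_3=v,\qquad v_2=v_3-\partial\Phi_3,\qquad v_1=v_2-\partial\Phi_2,\qquad v_0=0.
\]
Direct substitution gives
\begin{equation}\label{eq:route}
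\begin{array}{c|ccccc}
 & t=0 & t=1 & 2\le t\le30 & 31\le t\le P-2 & t=P-1\\ \hline
v_1(t) & w-6X & >w & w & -X & -X\\
v_2(t) & w & >w & w & -X & -2X
\end{array}
\end{equation}
Let $\Phi_1(t)=Y-\sum_{r=0}^{t-1}v_1(r)$, where $Y$ is a multiple of $6$ large enough to make $\Phi_1$ regular. As $v_1$ has sum zero, $\partial\Phi_1=v_1$. By Proposition~\ref{prop:span} we may write $\Phi_k=\sum_ix_{i,k}e_i$ for $k=1,2,3$.

\begin{definition}[masses and thresholds]\label{def:mass}
For a large multiple $\ell$ of $6$, use Proposition~\ref{prop:span} to write
\begin{equation}\label{eq:mass}
\ell+v=\sum_in_ie_i.
\end{equation}
Clock class $i$ has mass $n_i$, and $n=\sum_in_i$. Its \textbf{threshold} is
\[
\theta_i=\begin{cases}
\ell+v(\tau_i-1)-3&\text{if it is late},\\
\ell+v(P-\tau_i+a_i)+3&\text{if it is early}.
\end{cases}
\]
We fix $\ell$ so large that $n_i>x_{i,1}+x_{i,2}+x_{i,3}$ and $\theta_i>0$ for all $i$.
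\end{definition}

All of these numbers are absolute constants. Every threshold is congruent to $3$ modulo $6$ and is less than $\ell+v(1)\le n$. The early classes have $899$ distinct thresholds, all at most $\ell-X-3$. The late classes have thresholds $\ell+w+3$ and $\ell+w+9$. List the distinct thresholds as $\Theta_1<\dots<\Theta_{901}$, and set $\Theta_0=0$ and $\Theta_{902}=n$.

We add $902$ classes of channels called \textbf{buffers}. Buffer class $j$ has mass $\Theta_j-\Theta_{j-1}$ and parameters $(p'_j,q'_j)$. By Proposition~\ref{prop:lz}, its index always lies in $I_j=[p'_j,q'_j]$. Finally we set $m=n$. At scale $N$ there are $nN$ clocks and $nN$ buffers, and half of all channels are played in each round. It remains to choose the transition probabilities.

\begin{definition}[admissible parameters]\label{def:adm}
Let $0<\eta\le1/(40nP^2)$. The parameters are \textbf{$\eta$-admissible} if the following hold.
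\begin{enumerate}
\item[(a)] Every clock class has $\eta/4<p<q<5\eta$.
\item[(b)] The intervals $I_1,\dots,I_{902}$ are disjoint and in increasing order. If a clock class has threshold $\Theta_j$, then its critical index $W_\sigma$ lies strictly between $I_j$ and $I_{j+1}$.
\item[(c)] For every clock class, all of the intervals lie strictly between $W_{\sigma-1}$ and $W_{\sigma+1}$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:exist}
For every such $\eta$ there are admissible parameters with $p'_j=q'_j$ for all $j$.
\end{proposition}
\begin{proof}
Consider clocks with $q=2p$ and $p\in[\eta/2,2\eta]$. By Proposition~\ref{prop:strict} and compactness, there is $\Delta\in(0,\eta)$ such that $W_{k+1}-W_k>\Delta$ for all these clocks and all $1\le k\le P$. Choose the numbers $p'_j=q'_j$ and target values for the critical indices inside $[\eta,\eta+\Delta]$, in the order required by (b). We have $W_\sigma\le\eta$ at $p=\eta/2$ and $W_\sigma\ge2\eta$ at $p=2\eta$, so each target is attained by continuity. Condition (a) is clear, and (c) follows from the choice of $\Delta$.
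\end{proof}

From now on the parameters are admissible. The buffers turn the index policy into a threshold rule: a critical clock is played when the total number of clocks played is below $\theta_iN$.

\begin{proposition}[\hyperlink{pf:select}{Proof}]\label{prop:select}
In a given round, let $D$ be a set of clocks that contains every clock with belief above its critical belief and no clock with belief below it. Suppose that every critical clock in $D$ has $\theta_iN>|D|$, and every critical clock outside $D$ has $\theta_iN<|D|$. Then the set of clocks played by the index policy is $D$.
\end{proposition}

\begin{definition}[cyclic rule]
The \textbf{cyclic rule} plays a clock above its critical belief and rests it below. It plays a critical clock of class $i$ in round $t$ if and only if $\ell+v(t)<\theta_i$.
\end{definition}

By the ordering of the values of $v$, this rule corrects a critical clock exactly when $t$ modulo $P$ lies in the clock's \textbf{window}, which is
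\begin{equation}\label{eq:window}
\{1,\dots,\tau_i-1\}\ \text{ if it is late},\qquad
\{P-\tau_i+a_i,\dots,P-1\}\ \text{ if it is early}.
\end{equation}
A clock at home is never corrected. Corrections return a slightly displaced clock to its home much faster than good states displace it, and this gives a bound that is uniform in time.

\begin{proposition}[\hyperlink{pf:lock}{Proof}]\label{prop:lock}
There is an absolute constant $C$ such that a clock which is at home in some round, and then follows the cyclic rule, is away from home in any given later round with probability at most $C\eta$.
\end{proposition}

\begin{theorem}[\hyperlink{pf:hold}{Proof}]\label{thm:hold}
Suppose that every clock is at home in round $t$, and let $H\ge0$ be an integer. Under the index policy, with conditional probability at least $1-(H+1)(2^nC\eta)^N$, fewer than $N$ clocks are away from home in each of the rounds $t,\dots,t+H$.
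\end{theorem}

\section{Relation between cycling and long-run reward}

We next describe the states in which a nearly optimal policy must spend most of its time.

\begin{definition}[balanced state]
The \textbf{profile} of the system in a given round is the function on $\Z_P$ whose value at $r$ is the number of clocks with phase congruent to $r$ modulo their period. The system is \textbf{balanced} if every value of the profile is within $N$ of $\ell N$.
\end{definition}

In round $t$, the value of the profile at $t$ is the number of clocks whose punctual action is to play. Averaging Eqn.~\ref{eq:mass} over $\Z_P$ gives $\sum_in_i/\tau_i=\ell$, so evenly spread phases are balanced. Punctual clocks spread out in this way.

\begin{proposition}[\hyperlink{pf:mix}{Proof}]\label{prop:mix}
There is an integer $T_0$, depending only on $\eta$, with the following property. From any state, after any given number $T\ge T_0$ of rounds of punctual solo runs, the system is unbalanced with probability at most $\epsilon_N=2Pe^{-N/(8n)}$.
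\end{proposition}

In contrast, the system is unbalanced whenever fewer than $N$ clocks are away from home, since its profile at $1$ then exceeds $(\ell+v(1)-1)N$.

To pass from balance to the cycle, we must move a number of clocks proportional to $N$. Requiring them all to see good states within a few rounds would cost a factor of order $\eta$ per clock. Instead we allow each move a time of order $1/\eta$, which costs only a constant factor per clock. This works provided that the index policy makes no corrections along the way, and the route in Eqn.~\ref{eq:route} was chosen for that purpose.

\begin{theorem}[\hyperlink{pf:enter}{Proof}]\label{thm:enter}
There are an absolute constant $c\in(0,1)$ and an integer $T_1$ depending only on $\eta$ such that the following holds for all sufficiently large $N$. If the system is balanced in round $t$, then under the index policy every clock is at home in round $t+T_1$ with conditional probability at least $c^N$.
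\end{theorem}

For small $\eta$, Theorems~\ref{thm:hold} and~\ref{thm:enter} imply that the index policy is balanced for an exponentially small fraction of the time. By Proposition~\ref{prop:mix} it must then take unpunctual actions at a rate proportional to $N$, and Proposition~\ref{prop:loss} charges a loss for each of them.

We compare it with the \textbf{punctual policy}, which treats every clock punctually and gives the remaining plays to the buffers of largest index. This policy is always feasible, because there are $nN$ clocks, $nN$ buffers, and $nN$ plays.

\begin{theorem}[\hyperlink{pf:main}{Proof}]\label{thm:main}
For the $1893$ classes and masses above, with half of the channels played in each round, there is a nonempty open set of transition probabilities, with $0<p<q<1$ in every class, on which Whittle's index policy is not asymptotically optimal. For each point of this set there are $\varepsilon>0$ and $N_0$ such that
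\[
\overline J_N(\text{\emph{index policy}})\le\underline J_N(\text{\emph{punctual policy}})-\varepsilon N
\]
for all $N\ge N_0$, all initial beliefs, and all tie-breaking rules.
\end{theorem}

\section{Discussion}

Each arm in our instance is as well behaved as one could ask. It is indexable, its index is monotone, its hidden chain is aperiodic, and playing it does not affect its state. The loss comes from competition among classes. Thus the recurrence assumption of \cite{oes} cannot simply be dropped when that result is extended to arbitrarily many classes.

The failure also escapes local analysis. In a balanced state the index policy is punctual, by Proposition~\ref{prop:select}. If the clocks start independently in their punctual stationary laws, the proof of Proposition~\ref{prop:mix} and a union bound show that, with high probability, the system stays balanced for exponentially many rounds. A simulation started there would suggest that the policy is asymptotically optimal.

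Our construction is qualitative. The success probabilities and the constant $\varepsilon$ are extremely small, and we make no claim about the size of the loss in typical applications. We also do not claim that our cycle is the only unbalanced regime in which the system spends its time. The least number of classes for which the conjecture fails remains open, and in particular we do not settle the case of exactly two classes.

\appendix

\section{Proofs of the remaining results}

\hypertarget{pf:loss}{}
\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Put
\[
g_k=\frac{u_k-\lambda(1+u_k)}{k+u_k}.
\]
Cross-multiplying and using Eqn.~\ref{eq:index}, whose denominator is positive, shows that $g_k-g_{k+1}$ has the sign of $W_k-\lambda$. Hence $g:=g_\tau$ exceeds both $g_{\tau-1}$ and $g_{\tau+1}$. Define
\[
s=\frac{1-\lambda-g}{1-q},\qquad F(k)=s\omega_k-\lambda-kg=(k+u_k)(g_k-g).
\]
Since $0<\lambda<1$, we have $1-\lambda-g=((1-\lambda)\tau+\lambda)/(\tau+u_\tau)>0$. So $s>0$ and $F$ is concave. Also $F(\tau)=0$, and
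\[
\gamma=\min\{-F(\tau-1),-F(\tau+1)\}
\]
is positive and continuous in $(p,q,\lambda)$.

Set $h(\omega_k)=(k-1)g$ for $1\le k\le\tau$, and $h(\omega)=s\omega-\lambda-g$ for $\omega\ge\omega_\tau$. The two formulas agree at $\omega_\tau$ because $F(\tau)=0$. We have $h(p)=0$ and $h(q)=s-1$. The expression in the proposition therefore equals $s\omega-\lambda-h(\omega)$ for a play and $h(\Gamma(\omega))-h(\omega)$ for a rest. For the punctual action this is $g$.

A play at $\omega_k$ with $k<\tau$ gives $g+F(k)\le g+F(\tau-1)$, by concavity. Since $\Gamma(\omega)-\omega$ is decreasing, a rest at $\omega\ge\omega_\tau$ gives
\[
s(\Gamma(\omega)-\omega)\le s(\omega_{\tau+1}-\omega_\tau)=g+F(\tau+1).
\]
Both bounds are at most $g-\gamma$.
\end{proof}

\hypertarget{pf:select}{}
\begin{proof}[Proof of Proposition~\ref{prop:select}]
Let $U$ consist of $D$ and all buffers except the $|D|$ buffers of smallest index. Both $U$ and its complement contain $nN$ channels.

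By Definition~\ref{def:adm} and monotonicity of the index, clocks above their critical beliefs rank strictly above all other channels, and clocks below their critical beliefs rank strictly below all other channels. A critical clock of class $i$ ranks strictly above exactly $\theta_iN$ buffers and strictly below the rest. If it belongs to $D$, then $\theta_iN>|D|$, so it ranks above every buffer outside $U$. If it does not, then $\theta_iN<|D|$, so it ranks below every buffer in $U$. Finally, a critical clock in $D$ has a larger threshold than one outside $D$, and hence a larger index.

Thus every clock in $D$ strictly outranks the $nN$ channels outside $U$ and must be played. Every other clock is strictly outranked by the $nN$ channels of $U$ and cannot be played.
\end{proof}

\hypertarget{pf:lock}{}
\begin{proof}[Proof of Proposition~\ref{prop:lock}]
Write $\tau$ and $a$ for the period and the home. A late clock of phase $\varphi$ can be critical only in rounds $t\equiv\varphi\pmod\tau$. By Eqn.~\ref{eq:window}, some of these rounds lie in its window exactly when $\varphi\ne0$. We call every nonzero phase of a late clock \emph{near}.

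For an early clock, represent phases by $1,\dots,\tau$. It can be critical only in rounds $t\equiv\varphi-1\pmod\tau$, and its window covers the residues $a,\dots,\tau-1$. So some of these rounds lie in its window exactly when $\varphi\in\{a+1,\dots,\tau\}$. We call these phases \emph{near}, and we call $1,\dots,a-1$ \emph{far}. Since $a\le\tau-1$, the phase $a+1$ is near.

Suppose that no good state is seen. Then home and far phases do not change. A near clock is corrected within $2P$ rounds. Indeed, if it is not corrected first, it is played within $P$ rounds. After that it becomes critical every $\tau$ rounds, and within another $P$ rounds this happens in its window. By Proposition~\ref{prop:phase}, fewer than $P$ corrections bring it home.

Divide time, from the initial round, into blocks of length $L=2P^2$. Note that $Lq\le1/2$. From any state, the probability of seeing at least one good state in a block is at most $Lq$, and the probability of seeing at least two is at most $(Lq)^2$. A block without a good state cannot end at a near phase. So at the start of every block the clock is near with probability at most $Lq$.

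Give a far phase $\varphi$ the weight $2^{a-\varphi}$, and give all other phases weight $0$. Weights are at most $2^P$. Let $y_k$ be the expected weight at the start of block $k$, so that $y_0=0$. There are three cases.
\begin{itemize}
\item From home, reaching a far phase requires at least two good states.
\item From a near phase, it requires at least one.
\item From a far phase, a block with no good state preserves the weight, and a block with exactly one at least halves it. The clock is played at least once in the block, so the latter event has probability at least $p(1-q)^L\ge p/2$.
\end{itemize}
It follows that
\[
y_{k+1}\le(1-p/4)\,y_k+2^{P+1}(Lq)^2,
\]
and hence $y_k\le2^{P+3}(Lq)^2/p\le100\cdot2^{P+3}L^2\eta$. The probability of a far phase at the start of block $k$ is at most $y_k$. To be away from home during this block, the clock must start it away from home or see a good state in it. The probability of this is at most $y_k+2Lq\le C\eta$, where $C=100\cdot2^{P+3}L^2+10L$.
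\end{proof}

\hypertarget{pf:hold}{}
\begin{proof}[Proof of Theorem~\ref{thm:hold}]
Start solo runs of the cyclic rule in round $t$. By independence and Proposition~\ref{prop:lock}, the probability that at least $N$ of them are away from home in a given round is at most
\[
\binom{nN}{N}(C\eta)^N\le(2^nC\eta)^N.
\]
By a union bound, with the stated probability this happens in none of the rounds $t,\dots,t+H$.

On this event, let $D$ be the set of clocks played by the solo runs in one of these rounds $r$. A clock of class $i$ at home is played exactly when $e_i(r)=1$. By Eqn.~\ref{eq:mass}, $|D|$ is within $N$ of $(\ell+v(r))N$. Every threshold is at distance at least $3$ from $\ell+v(r)$, so $|D|/N$ and $\ell+v(r)$ lie strictly on the same side of every threshold. Hence $D$ satisfies the hypotheses of Proposition~\ref{prop:select}. By induction on $r$, the index policy agrees with the solo runs throughout.
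\end{proof}

\hypertarget{pf:mix}{}
\begin{proof}[Proof of Proposition~\ref{prop:mix}]
After one round, the belief of a punctual clock is a Markov chain on $\{\omega_1,\dots,\omega_\tau,q\}$. This chain is irreducible and has a loop at $q$. Its stationary law gives mass $1/(\tau+u_\tau)$ to each $\omega_k$ and mass $u_\tau/(\tau+u_\tau)$ to $q$. So every countdown has stationary probability within $u_\tau\le10\eta\le1/(4n)$ of $1/\tau$.

The chain has at most $P+1$ states, and all of its positive transition probabilities are at least $\eta/4$. Hence there is $T_0$, depending only on $\eta$, such that after $T\ge T_0$ rounds each clock is within total variation distance $1/(4n)$ of its stationary law. Since $\sum_in_i/\tau_i=\ell$, each value of the profile then has mean within $N/2$ of $\ell N$.

Each value of the profile is a sum of $nN$ independent indicators. By Hoeffding's inequality it differs from its mean by more than $N/4$ with probability at most $2e^{-N/(8n)}$. A union bound over $\Z_P$ gives the slightly stronger statement
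\begin{equation}\label{eq:mix}
\Pr\bigl(\text{some value of the profile differs from $\ell N$ by more than $3N/4$}\bigr)\le\epsilon_N.
\end{equation}
This proves the proposition.
\end{proof}

\hypertarget{pf:enter}{}
\begin{proof}[Proof of Theorem~\ref{thm:enter}]
Start punctual solo runs from the balanced state. We describe an event on which they all reach home, bound its probability, and then show that the index policy agrees with them on this event.

\medskip\noindent\emph{The event.} There are four stages. In stage $0$, we move $(x_{i,1}+x_{i,2}+x_{i,3})N$ clocks of each class $i$ to phase $a_i-1$, and move the other clocks of that class home. This is possible by Definition~\ref{def:mass}. In stage $k\in\{1,2,3\}$, we advance $x_{i,k}N$ clocks of class $i$ from $a_i-1$ to $a_i$. Since $v_k-v_{k-1}=\partial\Phi_k$, the profile at the end of stage $k$ is $(\ell+v_k)N$ for $k=0,1,2,3$. After stage $3$ all clocks are at home.

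Each stage consists of $n$ slots of $PK$ rounds, where $K=\lceil1/\eta\rceil$. Thus $T_1=4nPK$. Within a stage, group the clocks by class, initial phase, and final phase. There are at most $G=991P^2$ groups. In a group of size $z$, assign to slot $j\in\{1,\dots,n\}$ the members numbered $\lfloor(j-1)z/n\rfloor+1,\dots,\lfloor jz/n\rfloor$.

Let $\mathcal E$ be the event that, in every stage, each clock sees no good state outside its slot, and in its slot sees exactly the least number of good states needed to advance to its final phase. This number is less than $P$. By Proposition~\ref{prop:phase}, on $\mathcal E$ the solo runs carry out the four stages.

\medskip\noindent\emph{Its probability.} In a slot, a punctual clock is played between $K$ and $PK$ times. Fix $0\le d<P$ and choose $d$ of its first $K$ plays. Whatever its initial belief, the probability that exactly these plays see good states is at least $p^d(1-q)^{PK}$. We have $K\ge P$, $Kp\ge1/4$, $Kq\le10$, and $q\le1/2$. So the probability of seeing exactly $d$ good states in the slot is at least
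\[
\binom Kdp^d(1-q)^{PK}\ge(4P)^{-P}e^{-20P}=:c_0.
\]
There are $4n$ slots and $nN$ independent clocks. Hence $\Pr(\mathcal E)\ge c^N$ with $c=c_0^{4n^2}$, which does not depend on $\eta$.

\medskip\noindent\emph{Agreement with the index policy.} Assume $\mathcal E$ and $N>2G$. Consider a round in slot $j$ of stage $k$. Let $r\in\Z_P$ be its residue, and let $D$ be the set of clocks whose punctual action is to play. Put $s=(j-1)/n$, and define
\[
y=0\ \text{ if }k=0,\qquad y=(1-s)v_{k-1}(r)+sv_k(r)\ \text{ if }k\ge1.
\]
The contribution of a group of size $z$ to the profile is within $z/n+2$ of the combination of its initial and final contributions with weights $1-s$ and $s$. These errors sum to at most $N+2G$. In stage $0$ the initial profile adds an error of at most $N$, by balance. Therefore
\[
\bigl|\,|D|-(\ell+y)N\,\bigr|<3N.
\]
Critical late clocks belong to $D$ and have phase $r$. Critical early clocks do not belong to $D$ and have phase $r+1$. By the definition of the thresholds, Proposition~\ref{prop:select} applies to $D$ once we check the following.
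\begin{enumerate}
\item[(L)] If a late clock of class $i$ has phase $r$ modulo $\tau_i$, then $y\le v(\tau_i-1)-6$.
\item[(E)] If an early clock of class $i$ has phase $r+1$ modulo $\tau_i$, then $y\ge v(P-\tau_i+a_i)+6$.
\end{enumerate}
The bound in (L) is $w$ for period $31$ and $w+6$ for period $30$. The bound in (E) is at most $-X$. So (L) holds whenever $y\le w$, and (E) holds whenever $y\ge-X$. This settles stage $0$. In the later stages every clock has phase $a_i-1$ or $a_i$, and we use Eqn.~\ref{eq:route}.

In stage $1$ we always have $y\ge-X$, and $y\le w$ unless $r=1$. Late clocks have phase $-1$ or $0$, so (L) is vacuous when $r=1$.

In stage $2$, (L) holds for the same reason. Also $y\ge-X$ unless $r=P-1$. Because $\Phi_2(1)=\Phi_3(1)=0$, all clocks with home $1$ are already at home. Every early clock therefore has phase in $\{1,\dots,a_i\}$, and none has phase $0$. So (E) is vacuous when $r=P-1$.

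In stage $3$ all late clocks are at home, because $\Phi_3(0)=0$. Thus (L) concerns only multiples $r$ of their period. If $r=0$, then $y=w$. If $r=30$, then the period is $30$ and $y\le w+6$. If $r\ge31$, then $y\le-X$. This proves (L).

Early clocks still have phases in $\{1,\dots,a_i\}$. So (E) concerns only residues $r\equiv0,\dots,a_i-1\pmod{\tau_i}$, and these satisfy $r<P-\tau_i+a_i\le P-1$. If $r\le30$, then $y\ge w$. Otherwise $v_2(r)=-X\ge v(r)$, and
\[
y\ge v(r)\ge v(P-\tau_i+a_i)+6.
\]
This proves (E). By induction over the rounds, the index policy agrees with the solo runs on $\mathcal E$.
\end{proof}

\hypertarget{pf:main}{}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constants $n$, $c$, and $C$ are absolute. Fix $\eta\le1/(40nP^2)$ so that $2^nC\eta\le c/4$, and consider any $\eta$-admissible parameters. All bounds below are uniform over initial beliefs and tie-breaking rules.

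\medskip\noindent\emph{Balance is rare.} Run the index policy, let $B_t$ be the event that the system is balanced in round $t$, and put $H=\lceil(2/c)^N\rceil$. Call round $t$ a \emph{departure} if $B_t$ occurs and the system is unbalanced in all of the rounds $t+T_1,\dots,t+T_1+H$. For large $N$ we have $(H+1)(c/4)^N\le1/2$. Theorems~\ref{thm:enter} and~\ref{thm:hold} then give
\[
\Pr(t\text{ is a departure})\ge\tfrac12c^N\Pr(B_t).
\]
Two departures at distance at most $H$ must be at distance less than $T_1$. So any $H$ consecutive rounds contain at most $T_1$ departures. Taking expectations,
\begin{equation}\label{eq:rare}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr(B_t)\le\frac{2T_1}{c^NH}\le2T_12^{-N}.
\end{equation}

\medskip\noindent\emph{Unpunctual actions are frequent.} Let $Z_t$ be the number of clocks that receive an unpunctual action in round $t$. Compare the index policy with punctual solo runs started in round $t$. In round $t+T_0$, at most $Z_t+\dots+Z_{t+T_0-1}$ clocks differ from their solo runs. By Eqn.~\ref{eq:mix} and Markov's inequality,
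\[
1-\Pr(B_{t+T_0})\le\epsilon_N+\frac4N\sum_{r=t}^{t+T_0-1}\E Z_r.
\]
Averaging over $t$ and using Eqn.~\ref{eq:rare}, we obtain for large $N$
\begin{equation}\label{eq:frequent}
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E Z_t\ge\frac{N}{5T_0}.
\end{equation}

\medskip\noindent\emph{Comparing rewards.} Let $\lambda=p'_{900}$. This number lies above the critical index of every early class and below that of every late class. With Definition~\ref{def:adm}(c), it follows that $W_{\tau-1}<\lambda<W_\tau$ for every clock class. Let $g^{(i)}$ be the value $g$ of Proposition~\ref{prop:loss} for class $i$, and let $\gamma$ be the least of the corresponding gaps. Put
\[
\delta=\max_j(q'_j-p'_j),\qquad
R=\lambda n+\sum_in_ig^{(i)}+\sum_j(\Theta_j-\Theta_{j-1})(p'_j-\lambda)^+.
\]
The conditional expected reward in a round is $\lambda nN$ plus the sum of $\omega-\lambda$ over the channels played. A buffer of class $j$ contributes at most $(p'_j-\lambda)^++\delta$ to this sum. For the clocks we apply Proposition~\ref{prop:loss}. The terms involving $h$ telescope and vanish in the time average. By Eqn.~\ref{eq:frequent},
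\[
\overline J_N(\text{index policy})\le N\Bigl(R+n\delta-\frac{\gamma}{5T_0}\Bigr).
\]

Under the punctual policy, each clock of class $i$ contributes exactly $g^{(i)}$ on average. The number of buffers rested equals the number of clocks played, which in a balanced round lies between $\Theta_{899}N$ and $\Theta_{900}N$. In such a round all buffers of classes $j>900$ are played and none of classes $j<900$ are played. Each buffer then contributes at least $(p'_j-\lambda)^+$. In any other round it falls short of this by at most $1$. The clocks follow punctual solo runs, so Proposition~\ref{prop:mix} gives
\[
\underline J_N(\text{punctual policy})\ge N(R-n\epsilon_N).
\]
If $n\delta<\gamma/(10T_0)$, these two bounds give the stated inequality for large $N$, with $\varepsilon=\gamma/(20T_0)$.

\medskip\noindent\emph{The open set.} Admissibility and the condition $n\delta<\gamma/(10T_0)$ are finitely many strict inequalities between continuous functions of the parameters, since $T_0$ depends only on $\eta$. They hold at the point given by Proposition~\ref{prop:exist}, where $\delta=0$. They continue to hold when each $q'_j$ is increased slightly. Hence they hold on a nonempty open set on which every class is positively correlated.
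\end{proof}

\end{document}
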